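# Why JEPA Ranks Features by Regression Coefficient: Deep Linear Self-Distillation Without Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Littwin et al. solved the training dynamics of deep linear joint embedding predictive architectures (JEPAs) for diagonal covariances and an aligned initialization. In their solution the cross-covariance $\lambda$ of a feature fixes its learning time to leading order, and its regression coefficient $\rho$ enters through a vanishing correction. We prove that this behavior is exceptional. For diagonal covariances, at every depth and from almost every small initialization, JEPA learns features exactly in decreasing order of $\rho$, whatever the values of $\lambda$. Features with large $\lambda$ may appear earlier, but they are displaced within logarithmic time. We also treat covariances that cannot be diagonalized simultaneously. In the limit of large depth, from generic balanced weights, JEPA learns their orthonormalized generalized eigenvectors in decreasing order of $\rho$. Both results cover every learning step and identify its critical time.

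## 1 Introduction

A JEPA trains an encoder so that the representation of one view of the data predicts the representation of another. In self-distillation, a stop-gradient on the target branch is used to prevent collapse [2, 3]. Littwin et al. [1] proposed that this objective prefers features with a large regression coefficient $\rho_i$.

For a linear encoder of depth $L$ and initial size $\epsilon$, their main theorems reduce training to one scalar equation per feature. In unrescaled gradient flow time, feature $i$ is learned at

$$t_i^*=\frac{\epsilon^{-(2L-1)/L}}{(2L-1)\lambda_i}\,(1+o(1)),\tag{1}$$

where $\lambda_i$ is its cross-covariance. All dependence on $\rho_i$ is inside the $o(1)$. The reduction needs two assumptions, both listed as limitations in [1].

**Aligned initialization.** The encoder layers start as scaled orthogonal matrices and the predictor is aligned with them, so features never interact. As $\epsilon\to0$, formula (1) then orders features by $\lambda$. The experiments of [1] with Gaussian weights order them by $\rho$.

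**Commuting covariances.** The input covariance and the cross-covariance share an eigenbasis. Removing this assumption is the first open problem posed in [1].

Our contributions are:

1. We remove the first assumption. At every depth and for almost every initial direction, balanced or not, the learning order is exactly that of $\rho$. The critical times are separated at leading order (Theorem 4.2).
2. We remove the second assumption in the limit of large depth, for generic balanced weights. We determine the learned features, their order and their critical times (Theorem 4.3).
3. We exhibit an obstruction to removing both at a fixed depth. For non-commuting covariances, an equilibrium carrying the leading features can be unstable (Proposition 4.4).

## 2 Preliminaries

The encoder is $\bar W=W_L\cdots W_1$ and the predictor is $V=W_{L+1}$. All layers are $d\times d$, and $\theta=(W_1,\dots,W_{L+1})$. For centered views $x,y$, write $A=\mathbb E[xx^\top]$ and $C=\mathbb E[yx^\top]$. Gradient flow on the stop-gradient loss $\frac12\mathbb E\|V\bar Wx-\mathrm{SG}(\bar W)y\|^2$ is

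$$\dot W_\ell=f_\ell(\theta):=W_{>\ell}^\top\,E\,W_{<\ell}^\top,\qquad E=\bar WC-V\bar WA,\tag{2}$$

where $W_{>\ell}=W_{L+1}\cdots W_{\ell+1}$ and $W_{<\ell}=W_{\ell-1}\cdots W_1$. The loss need not decrease along (2).

The flow conserves the *imbalances* $D_\ell=W_{\ell+1}^\top W_{\ell+1}-W_\ell W_\ell^\top$ for $1\le\ell\le L$. Weights are *balanced* if these vanish. The flow also commutes with the *gauge transformations* $W_\ell\mapsto O_\ell W_\ell O_{\ell-1}^\top$, where the $O_\ell$ are orthogonal, $O_0=I$ and $O_{L+1}=O_L$. These leave $\bar W^\top\bar W$ unchanged.

For symmetric $C$, the *features* are the solutions of $Cv_i=\rho_iAv_i$. The linear regression of $v_i^\top y$ on $x$ is $\rho_iv_i^\top x$. Let $q_1,\dots,q_d$ be the Gram–Schmidt orthonormalization of $v_1,\dots,v_d$. If $A=\operatorname{diag}(a_i)$ and $C=\operatorname{diag}(\lambda_i)$, then $q_i=e_i$ and $\rho_i=\lambda_i/a_i$, as in [1].

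## 3 The Implicit Bias of JEPA

The mechanism is visible in a balanced network with one active unit per layer, a positive predictor and diagonal data. Let $w$ be the active row of $W_1$. After a change of time, (2) becomes

$$w_i'=a_i(\rho_i-|w|)\,w_i.\tag{3}$$

This is a competition model of Lotka–Volterra type. While $|w|$ is small, the feature $j$ with the largest $\lambda_j$ grows fastest, and it saturates at $|w|=\rho_j$. Any feature with $\rho_i>\rho_j$ keeps growing, pushes $|w|$ above $\rho_j$, and so drives feature $j$ out.

Thus $\lambda$ decides which feature activates a unit, and $\rho$ decides which feature keeps it. Displacement takes time $O(\log(1/\epsilon))$, while activating another unit takes a power of $1/\epsilon$. The aligned initialization gives each feature a private unit and so removes the competition. The next section turns this picture into theorems about the full network.

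## 4 Dynamical Analysis

**Assumption 4.1.** The matrices $A$ and $C$ are symmetric positive definite, and $\rho_1>\dots>\rho_d$.

The eigenvalues of $A$ and $C$ may repeat and may be ordered in any way relative to the $\rho_i$. All proofs are in Appendix A.

### 4.1 Critical Time Analysis

Since a feature can appear and then be displaced, we count it as learned once it stays. For diagonal data and a fixed $\phi\in(0,1)$, set

$$t_i^*=\inf\{t:\ \|\bar W(t')e_i\|\ge\phi\rho_i^L\ \text{ for all }t'\ge t\}.$$

On the monotone solutions of [1], this is their critical time.

**Theorem 4.2 (Generic initialization).** *Let $L\ge1$, and let $A,C$ be diagonal and satisfy Assumption 4.1. For Lebesgue-almost every $\vartheta\in(\mathbb R^{d\times d})^{L+1}$ there are an integer $k_*\in\{0,\dots,d\}$ and numbers*

$$0=T_0<T_1<\dots<T_{k_*}<T_{k_*+1}=\infty$$

*such that the solution of (2) with $\theta(0)=\epsilon^{1/L}\vartheta$ has the following properties as $\epsilon\to0$.*

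1. *For $0\le k\le k_*$, locally uniformly in $\tau\in(T_k,T_{k+1})$,*
$$(\bar W^\top\bar W)\big(\tau\epsilon^{-(2L-1)/L}\big)\longrightarrow\operatorname{diag}(\rho_1^{2L},\dots,\rho_k^{2L},0,\dots,0).$$
2. *If $V(0)+V(0)^\top\succ0$, then $k_*=d$, and for every $k$,*
$$t_k^*=T_k\,\epsilon^{-(2L-1)/L}(1+o(1)).$$

In particular, the theorem holds almost surely for Gaussian weights. The proof constructs the $T_k$ recursively. Each $T_{k+1}-T_k$ is the blow-up time of a solution of (2) with $A=0$ on the last $d-k$ features.

For general covariances we hold the scale of each layer fixed and let the depth grow, which again makes the initial encoder small relative to the learned one. Fix $\rho_d>\alpha_1>\dots>\alpha_d>0$, put $S_0=\operatorname{diag}(\alpha_i)$, and start from

$$W_1(0)=S_0P_0^\top,\qquad W_2(0)=\dots=W_{L+1}(0)=S_0,\qquad P_0\in O(d).\tag{4}$$

Up to gauge, these are all the balanced initializations whose predictor is symmetric with eigenvalues $\alpha_i$.

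**Theorem 4.3 (General covariances).** *Let $A,C$ satisfy Assumption 4.1. For Haar-almost every $P_0$ there are constants $\gamma_1,\dots,\gamma_d>0$, independent of $L$, with the following property. Put*

$$t_k=\frac{\alpha_k^{-(2L-1)}}{(2L-1)\gamma_k}.$$

*For every $k$ and every fixed $\phi\in(0,1)$, the solution of (2) and (4) satisfies, as $L\to\infty$:*

1. *Uniformly for $t\le(1-\phi)t_k$, the $k$-th singular value of $\bar W(t)$ is $(\alpha_k+o(1))^L$.*
2. *Uniformly for $t\ge(1+\phi)t_k$, it is $(1+o(1))\rho_k^L$, and its right singular vector is $\pm q_k+o(1)$.*

The frame $P_0$ is unrelated to the data. The initialization therefore decides when the $k$-th step happens, while the data alone decide what is learned in it. Large depth plays a real role here.

**Proposition 4.4 (Instability at fixed depth).** *For every $L\ge1$ there are $4\times4$ matrices $A,C$ satisfying Assumption 4.1 for which (2) has a linearly unstable balanced equilibrium whose encoder has row space $\operatorname{span}(v_1,v_2,v_3)$.*

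### 4.2 Comparing Learning Dynamics: Aligned vs. Generic

Take diagonal data and $i<j$, so that $\rho_i>\rho_j$. By (1) and Theorem 4.2(2),

$$\frac{t_j^*}{t_i^*}\to\frac{\lambda_i}{\lambda_j}\quad\text{(aligned)},\qquad\qquad\frac{t_j^*}{t_i^*}\to\frac{T_j}{T_i}>1\quad\text{(generic)}.$$

In the aligned solution, the advantage of the larger $\rho$ disappears in the limit if $\lambda_i=\lambda_j$, and it is reversed if $\lambda_i<\lambda_j$. In the generic solution it survives in both cases.

The aligned solution has $V(0)=\epsilon^{1/L}I$. Hence Theorem 4.2(2) applies to almost every small perturbation of its initial direction.

A masked autoencoder (MAE) uses a different ranking. Its optimal rank-$k$ solution keeps the $k$ largest values of $\lambda_i\rho_i$ [4], so a noisy feature can win through its amplitude. Rescaling a feature changes $\lambda_i\rho_i$, but cannot change its place in the JEPA order.

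### 4.3 Linear Generative Models

The temporal model of [1] superposes images $m_j$ with autocorrelations $c_j>0$ and adds temporally white noise of covariance $\Xi$. It has $C=\sum_jc_jm_jm_j^\top$ and $A=\sum_jm_jm_j^\top+\Xi$. In [1] the images have disjoint supports so that these matrices commute.

Theorem 4.3 allows overlapping images and arbitrary $\Xi$, provided the images span $\mathbb R^d$ and the $\rho_i$ are distinct. Here $\rho_i$ is the one-step autocorrelation of $v_i^\top x$, so JEPA learns the slowest linear features first.

## 5 Related Work

**Theoretical analysis of self-distillation.** The closest work is [1], whose model and questions we adopt. Tian et al. [5] and Tang et al. [6] analyze linear dynamics under isotropy or orthogonality assumptions, and Ponce et al. [7] study equilibria for general linear data.

Arbel et al. [8] prove convergence to canonical correlation subspaces and classify the stable ones. Their flow is in function space, with an optimal ridge predictor. De Melo Costa et al. [9] linearize around collapse and obtain an escape criterion that contains the regression coefficient. Lin et al. [10] treat a frozen teacher as reduced-rank regression.

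Learning orders have been derived for objectives without a stop-gradient [11, 12]. We know of no earlier result that gives the order and times of all steps of (2) without alignment.

**Learning dynamics in linear networks.** Stepwise learning and the singular value equations for balanced networks go back to [13, 14]. The saddle-to-saddle picture is developed in [15, 16].

Our first lemma adapts directional convergence near the origin [15, 17] to a non-gradient field, using a perturbed Łojasiewicz argument as in [18]. Piecewise linear descriptions in logarithmic time appear for diagonal networks in [19, 20]. The successive deflation in Theorem 4.3 resembles Sanger's rule [21], although here depth produces it.

## 6 Limitations

Both theorems are asymptotic statements about population gradient flow with a symmetric positive definite cross-covariance. We give no convergence rates, and we do not extend the MAE dynamics of [1]. Theorem 4.3 needs balanced weights with distinct singular values.

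Without the positivity condition in Theorem 4.2(2), learning can stop early. For $d=L=1$ and $V(0)<-|W_1(0)|$, conservation of $V^2-W_1^2$ keeps $V$ negative, and $|W_1|$ decreases.

## 7 Discussion and Future Work

The preference for large regression coefficients identified in [1] is stronger than the aligned solution suggests. Generically it determines the entire learning order. Two questions remain: the law of $k_*$ under Gaussian initialization, and the depth needed for a given non-commuting pair $(A,C)$.

## References

[1] E. Littwin, O. Saremi, M. Advani, V. Thilak, P. Nakkiran, C. Huang, J. Susskind. How JEPA avoids noisy features: the implicit bias of deep linear self distillation networks. NeurIPS 2024. arXiv:2407.03475.

[2] J.-B. Grill et al. Bootstrap your own latent. NeurIPS 2020.

[3] X. Chen, K. He. Exploring simple Siamese representation learning. CVPR 2021.

[4] P. Baldi, K. Hornik. Neural networks and principal component analysis. Neural Networks, 1989.

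[5] Y. Tian, X. Chen, S. Ganguli. Understanding self-supervised learning dynamics without contrastive pairs. ICML 2021.

[6] Y. Tang et al. Understanding self-predictive learning for reinforcement learning. ICML 2023.

[7] J. Ponce et al. Dual perspectives on non-contrastive self-supervised learning. arXiv:2507.01028.

[8] M. Arbel, B. Terver, J. Ponce. PEIRA: learning predictive encoders through inter-view regressor alignment. arXiv:2605.17671.

[9] J. L. De Melo Costa, S. W. Ahn, F. Popineau, A. Rimmel, B.-L. Doan. Drive vs. decay: on the training dynamics of joint-embedding predictive architectures. arXiv:2610.02344.

[10] T. Y. L. Lin, H. Liu, J. Y.-C. Hu. On JEPA isotropy. arXiv:2612.47036.

[11] J. Simon et al. On the stepwise nature of self-supervised learning. ICML 2023.

[12] S. Senge. LAIF: autoresearch for the rest of us (entry on linear LeJEPA dynamics). arXiv:2612.01141.

[13] A. Saxe, J. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR 2014.

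[14] S. Arora, N. Cohen, W. Hu, Y. Luo. Implicit regularization in deep matrix factorization. NeurIPS 2019.

[15] Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. ICLR 2021.

[16] A. Jacot et al. Saddle-to-saddle dynamics in deep linear networks. arXiv:2106.15933.

[17] A. Kumar, J. Haupt. Early directional convergence in deep homogeneous neural networks for small initializations. arXiv:2403.08121.

[18] S.-Z. Huang, P. Takáč. Convergence in gradient-like systems which are asymptotically autonomous and analytic. Nonlinear Analysis, 2001.

[19] R. Berthier. Incremental learning in diagonal linear networks. JMLR, 2023.

[20] S. Pesme, N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. NeurIPS 2023.

[21] T. Sanger. Optimal unsupervised learning in a single-layer linear feedforward neural network. Neural Networks, 1989.

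[22] S. Łojasiewicz. Ensembles semi-analytiques. IHES, 1965.

[23] J. Lee et al. First-order methods almost always avoid saddle points. arXiv:1710.07406.

[24] M. Hirsch, C. Pugh, M. Shub. Invariant Manifolds. Lecture Notes in Mathematics 583, 1977.

## A Proofs

Norms are Frobenius norms, and derivatives of norms are upper right derivatives. The positive constants $c,K$, and those in $O(\cdot)$ and $\lesssim$, may change between lines. They are independent of $\epsilon$ in A.1–A.3 and of $L$ in A.4.

We use three standard facts.

- **(F1)** [22] Let $g$ be analytic on a compact analytic Riemannian manifold, and let $g_0$ be a value of $g$. For some $\beta\in[\frac12,1)$, we have $|g-g_0|^\beta\lesssim|\nabla g|$ near $\{g=g_0\}$.
- **(F2)** [23] For a smooth complete flow, the points that converge to an equilibrium having an eigenvalue with positive real part form a null set.
- **(F3)** [24] Let $\mathcal M$ be a compact connected manifold of equilibria of a smooth flow, with no normal eigenvalue on the imaginary axis. Every orbit approaching $\mathcal M$ converges exponentially to a point. If there is an unstable normal direction, these orbits form a null set. Otherwise they form an open set on which the limit map is a $C^1$ submersion onto $\mathcal M$.

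We also need one identity. Suppose all layers equal $\operatorname{diag}(s_i)$ and move with velocities $W_{>\ell}^\top GW_{<\ell}^\top$. By the product rule, $\bar W$ and $V\bar W$ have velocities $\Psi\circ G$ and $\Phi\circ G$, where $\circ$ is the entrywise product and

$$\Psi_{ij}=\sum_{\ell=1}^Ls_i^{2L+1-2\ell}s_j^{2\ell-2},\qquad\Phi_{ij}=s_i\Psi_{ij}+s_j^{2L},\qquad\Phi_{ij}-s_j\Psi_{ij}=\frac{s_i^{2L+1}+s_j^{2L+1}}{s_i+s_j}.\tag{5}$$

### A.1 Escape from the origin

In A.1 and A.2 the network has an arbitrary width $m$, and the data are diagonal with $\rho_1>\dots>\rho_m$. Put $\delta=\epsilon^{1/L}$ and $\Lambda=\log(1/\delta)$. Let $f^\delta$ be the field (2) with $A$ replaced by $\delta A$. Then $\theta/\delta$ follows $f^\delta$ in the time $\tau=\delta^{2L-1}t$, and $f^0$ is homogeneous of degree $2L$.

Call a network *positive* if $V+V^\top\succ0$. For a unit vector $p$, put $\vartheta_p=(e_1p^\top,e_1e_1^\top,\dots,e_1e_1^\top)$.

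**Lemma A.1.** *For almost every initial point, the forward $f^0$-orbit $\vartheta(\tau)$ is either bounded or blows up at a finite time $T$. In the second case, $\vartheta/|\vartheta|$ converges, up to gauge, to a positive multiple of some $\vartheta_p$ with $Cp=\lambda_{\max}p$. Almost every positive initial point is in the second case.*

*Proof.* Under $f^0$ we have $\dot V=\bar WC\bar W^\top\succeq0$. So $V-V^\top$ is conserved and $V+V^\top$ is nondecreasing. The differences $|W_\ell|^2-|V|^2$ are also conserved. An unbounded orbit therefore tends to infinity, and every limit point of $\hat\vartheta=\vartheta/|\vartheta|$ is balanced with $V=V^\top\succeq0$. By successive polar decompositions, such a point is gauge equivalent to $(S,\dots,S)$ with $S\succeq0$.

For this proof, use the norm $|\vartheta|^2=\sum_{\ell\le L}|W_\ell|^2+\frac12|V|^2$, and let $\mathcal N=\frac12\operatorname{tr}(V\bar WC\bar W^\top)$. Then

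$$\langle\vartheta,f^0\rangle=(2L+1)\mathcal N,\qquad f^0=\nabla\mathcal N+O(|V-V^\top||\vartheta|^{2L-1}).$$

At the limit points, $\mathcal N=\frac12\operatorname{tr}(S^{2L+1}C)\ge c$. Hence $|\vartheta|$ grows exponentially in the time $du=|\vartheta|^{2L-1}d\tau$, and $T<\infty$. Moreover, $\hat\vartheta'=\nabla_{\rm sph}\mathcal N+O(e^{-cu})$.

For large $K$, the bounded function $\mathcal N(\hat\vartheta)-Ke^{-2cu}$ has derivative at least $\frac12|\nabla_{\rm sph}\mathcal N|^2+e^{-2cu}$. Let $\Delta>0$ be its distance from its limit. By (F1), $\Delta^\beta\lesssim|\nabla_{\rm sph}\mathcal N|+e^{-cu}$, so $|\hat\vartheta'|\lesssim-(\Delta^{1-\beta})'$. Thus $\hat\vartheta$ converges to an equilibrium of the autonomous flow that $f^0$ induces on the sphere.

At this equilibrium $S^{2L}C=\mu S$ for some $\mu>0$. So $S$ and $C$ share an eigenbasis, and $s_i^{2L-1}\lambda_i=\mu$ whenever $s_i>0$. There are two cases to exclude.

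- If two of the $s_i$ are positive, vary their ratio in all layers. The equations $\dot s_i=\lambda_is_i^{2L}$ give the spherical flow the eigenvalue $(2L-1)\mu>0$.
- If only $s_i$ is positive and $\lambda_i<\lambda_{\max}$, tilt the active row of $W_1$ toward a top eigenvector of $C$. This gives the eigenvalue $\mu(\lambda_{\max}/\lambda_i-1)>0$.

By (F2), both cases occur only on a null set.

Finally, with $B_\ell=W_L\cdots W_{\ell+1}$,

$$\operatorname{div}f^0=\sum_{\ell\le L}\operatorname{tr}(B_\ell^\top VB_\ell)\operatorname{tr}(W_{<\ell}CW_{<\ell}^\top).$$

On positive networks this is nonnegative, and it is positive almost everywhere. The positive points whose orbits stay in a given ball form a forward invariant set of finite volume. If that volume were positive, the flow would increase it, which is impossible. ∎

We next introduce coordinates near the rays through the points $\vartheta_p$. Consider the *slice* of networks of the form

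$$W_1=\begin{pmatrix}w^\top\\b_1p^\top+N_1\end{pmatrix},\qquad W_\ell=\begin{pmatrix}s_\ell&0\\b_\ell&N_\ell\end{pmatrix}\quad(2\le\ell\le L+1),$$

where $p=w/|w|$ and $N_1p=0$. Set

$$s_1=|w|,\quad r=1/|w|,\quad s=\delta|w|,\quad b=b_{L+1},\quad Z=(N_1,\dots,N_{L+1},b,D_1e_1,\dots,D_Le_1).$$

A prime now denotes the derivative in the time $du=|w|^{2L-1}d\tau=s^{2L-1}dt$.

**Lemma A.2.** *Near these rays, a moving gauge keeps an $f^\delta$-orbit in the slice, on which $(w,Z)$ are coordinates. For bounded $Z,s$ and small $r$, we have $s_\ell=|w|+O(r)$ for all $\ell$, and $b_\ell=O(r)$ for $\ell\le L$. Moreover,*

$$\begin{aligned}
w'&=(C-sA)w+O(r),\\
N_1'&=N_1(pp'^\top-p'p^\top)+O(r),\qquad N_\ell'=O(r)\quad(\ell\ge2),\\
b'&=-s(p^\top Ap)\,b+\mathbf 1_{L=1}\,sN_1Ap+O(r),\\
D_\ell'&=O(r).
\end{aligned}\tag{6}$$

*Each $O(r)$ is $r$ times a smooth function of $(r,p,Z,s)$. Adding a term of size $\zeta$ to $\vartheta'$ adds $O(\zeta)$ to the first three lines.*

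*Proof.* On the slice,

$$D_\ell e_1=\big(s_{\ell+1}^2+|b_{\ell+1}|^2-s_\ell^2,\ \ N_{\ell+1}^\top b_{\ell+1}-s_\ell b_\ell\big).$$

Multiply by $r^2$ and apply the implicit function theorem at $\vartheta_p$. This gives the coordinates, with $rs_\ell=1+O(r^2)$ and, for $\ell\le L$, $rb_\ell=O(r^2)$.

In a moving gauge,

$$W_\ell'=r^{-1}f^s_\ell(r\vartheta)+\Omega_\ell W_\ell-W_\ell\Omega_{\ell-1},\qquad\Omega_\ell=\begin{pmatrix}0&-\omega_\ell^\top\\\omega_\ell&0\end{pmatrix},$$

with $\omega_0=0$ and $\omega_{L+1}=\omega_L$. For $\ell\ge2$, the upper right block of the gauge term is $s_\ell\omega_{\ell-1}^\top-\omega_\ell^\top N_\ell$. This linear system in the $\omega_\ell$ has an inverse of norm $O(r)$. So the slice is transversal to these gauge directions, and a unique choice of the $\omega_\ell$ keeps the orbit in it.

Evaluate $f^s$ at $r\vartheta$. The first row of $E$ is $p^\top(C-sA)+O(r^2)$, and its other rows are $O(r)$. For $\ell\le L$, the first row of $W_{>\ell}$ is $e_1^\top+O(r^2)$, and its other rows are $O(r)$. Hence

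$$W_{>\ell}^\top E=e_1p^\top(C-sA)+O(r^2)\qquad(\ell\le L).$$

For $\ell\ge2$, the lower rows of $W_{<\ell}$ are $O(r)$. So for $2\le\ell\le L+1$, the upper right block of $r^{-1}f_\ell^s$ is $O(1)$ and its lower right block is $O(r)$. It follows that $\omega_\ell=O(r)$.

The gauge terms contribute $O(r)$ to $w'$, contribute $b_\ell\omega_{\ell-1}^\top=O(r)$ to $N_\ell'$ for $\ell\ge2$, and give $D_\ell'=[\Omega_\ell,D_\ell]=O(r)$. The lower rows $Y$ of $W_1$ satisfy $Y'=\omega_1w^\top+O(r)$. Differentiating $N_1=Y(I-pp^\top)$ gives the equation for $N_1$.

The vector $b$ is the lower left block of the bounded matrix $V-V^\top$. Up to $O(r)$, its derivative is the same block of $r^{-1}s(BV^\top-VB)$, where $V$ and $B=\bar WA\bar W^\top$ are evaluated at $r\vartheta$. Here $B_{11}=p^\top Ap+O(r^2)$ and $B_{21}=\mathbf 1_{L=1}rN_1Ap+O(r^2)$, which gives the equation for $b$.

All remainders are Taylor remainders of smooth functions. A perturbation of size $\zeta$ changes the $\omega_\ell$ by $O(r\zeta)$, and the same computation proves the last claim. ∎

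**Lemma A.3.** *Take an orbit in the second case of Lemma A.1, and enter the slice at a late time, labeled $u=0$. Then $(e^{-Cu}w,Z)$ has a limit $(\xi,Z^\infty)$. The same holds for nearby initial points, and the map from the initial point to $(\xi,Z^\infty)$ is a $C^1$ submersion.*

The target is constrained by $N_1^\infty p^\infty=0$, where $p^\infty$ is the normalized projection of $\xi$ onto the top eigenspace of $C$.

*Proof.* The conservation laws bound $b$ and the $D_\ell$. Put $n=1+|N|$, where $N=(N_\ell)_\ell$. Lemma A.1 gives $rn\to0$. When $\delta=0$, the field in the time $u$ is homogeneous of degree one, so we may apply Lemma A.2 at $\vartheta/n$. The rotation term preserves $|N_1|$, and we obtain $n'/n=O(rn)$ and eventually $r'/r\le-\lambda_{\min}/2$. Thus $rn$ decays exponentially and $n$ is bounded.

By (6), $e^{-Cu}w$ converges to some $\xi$. If $\xi$ had no top component, the top component of $w(u)$ would equal $-\int_u^\infty e^{\lambda_{\max}(u-u')}O(r)\,du'\to0$. This contradicts Lemma A.1.

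Write (6) in the variables $(e^{-Cu}w,Z)$, expressing $N_1$ in a smooth frame of $p^\perp$. Near $\xi$, both $r$ and

$$p'=(I-pp^\top)(C-\lambda_{\max})p+O(r^2)$$

are $O(e^{-cu})$ in $C^1$, and $p$ is bounded in $C^1$. So the whole vector field is $O(e^{-cu})$ in $C^1$. Its flow from a large time to infinity exists and is $C^1$-close to the identity. Composing with the finite-time flows and the gauge projection onto the slice gives a submersion. ∎

### A.2 One learning step

Let $\mathcal E$ be the compact set consisting of $0$ and the gauge transforms of the equilibria $\rho_j\vartheta_{e_j}$. Put

$$\mu(X)=\min\big(|X|^{2L},\operatorname{dist}(X,\mathcal E)\big).$$

On bounded sets, $|f(X)|\lesssim\mu(X)$.

**Lemma A.4.** *Let the initial point $\vartheta$ be as in Lemma A.3, with all $\xi_i\ne0$. Let $\delta^2\le\varkappa=O(\delta^{3/2})$. Suppose that a maximally continued path $X(t)$ has imbalances $O(\delta^2)$ and satisfies*

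$$X(0)=\delta(\vartheta+o(1)),\qquad|\dot X-f(X)|\le\varkappa(|X|+\delta)^{2L}.$$

*Then there is a time $t_+$, defined independently of $\varkappa$, such that $\delta^{2L-1}t_+\to T$ and, up to gauge,*

$$X_\ell(t_+)=\begin{pmatrix}\rho_1&0\\0&\delta(\vartheta_\ell^++o(1))\end{pmatrix}+O(\varkappa).$$

*Here $\vartheta^+_\ell=N_\ell^\infty$ for $\ell\ge2$. The layer $\vartheta_1^+$ is $N_1^\infty H(\xi)$ with its vanishing first column deleted, where $H(\xi)$ is orthogonal and Borel in $\xi$. On $[0,t_+]$,*

$$\max_\ell|X_\ell|\le3\rho_1,\qquad\int|X|^{2L}dt=O(\Lambda),\qquad\int\mu(X)\,dt=O(1).\tag{7}$$

*Proof.* **Step 1: a priori bounds.** The path $X/\delta$ converges to the $f^0$-orbit on compact subintervals of $[0,T)$. Enter the slice as in Lemma A.3. The first three lines of (6) then hold with errors $O(\varepsilon)$, where $\varepsilon=r+\varkappa|w|$. The $D_\ell$ are bounded by hypothesis. We work on $[0,u_*]$, where $u_*$ is a constant multiple of $\Lambda$ fixed in Step 4.

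While $Z$ is bounded and $r$ is small,

$$s'/s=p^\top(C-sA)p+O(r^2+\varkappa),\qquad p'=(I-pp^\top)(C-sA)p+O(r^2+\varkappa).\tag{8}$$

So $s$ grows exponentially until it reaches $\lambda_{\min}/(2a_{\max})$, and then stays between that value and $2\rho_1$. Consequently, for each fixed $u_0$,

$$r\lesssim e^{-cu}+\delta,\qquad\int_{u_0}^{u_*}\varepsilon\,du\le Ke^{-cu_0}+o(1).\tag{9}$$

We also have $|N|'\lesssim\varepsilon$ and $|b|'\le s(a_{\max}|N_1|-a_{\min}|b|)+K\varepsilon$. A continuity argument from a sufficiently large $u_0$ therefore keeps $Z$ bounded up to $u_*$.

**Step 2: the competition.** Define

$$z(u)=\int_0^us,\qquad h_i=\lambda_iu-a_iz,\qquad z_\Lambda(u)=\max\Big(0,\ \max_i\frac{\lambda_iu-\Lambda}{a_i}\Big).$$

The function $z_\Lambda$ is convex and piecewise linear. Its corners are fixed multiples of $\Lambda$, and the first is $u_1=\Lambda/\lambda_{\max}$. The slopes $\rho_i$ are distinct, so each later edge belongs to exactly one index. The last edge belongs to index $1$.

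We claim that $|z-z_\Lambda|\le B$ for a constant $B$. Suppose this holds up to some time. The function $g_i=\lambda_iu-a_iz_\Lambda$ is concave and vanishes at $0$. Hence $e^{-h_i(u')}\le K_B(1+e^{-h_i(u)})$ for $u'\le u$. Variation of constants gives

$$e^{-h_i(u)}w_i(u)=e^{-h_i(u_0)}w_i(u_0)+\int_{u_0}^ue^{-h_i}\,O(\varepsilon).$$

Use (9), let $\delta\to0$, and then let $u_0\to\infty$. Uniformly in $u$, we get

$$w_i=\xi_ie^{h_i}+o(1+e^{h_i}).\tag{10}$$

All $\xi_i$ are nonzero and $\max_ih_i\ge-a_{\max}B$. So for small $\delta$,

$$z'=s\asymp\max_ie^{h_i-\Lambda},$$

with constants independent of $B$. Before $u_1$ this gives $0\le z\le Ke^{\lambda_{\max}(u-u_1)}$. After $u_1$ we have $\max_ig_i=\Lambda$. Thus, for large $B$,

- $z=z_\Lambda+B$ implies $z'\le Ke^{-a_{\min}B}<\rho_m$;
- $z=z_\Lambda-B$ implies $z'\ge ce^{a_{\min}B}>\rho_1$.

Neither boundary can be reached, which proves the claim.

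**Step 3: transport of the remaining weights.** Let $\mathsf d(u)$ be the distance from $u$ to the nearest corner. On the edge of index $j$, we have $g_i\le\Lambda-c\,\mathsf d(u)$ for $i\ne j$. By (10) and then (8),

$$|p-\operatorname{sign}(\xi_j)e_j|+|s-\rho_j|\lesssim e^{-c\,\mathsf d(u)}+\delta.\tag{11}$$

Before $u_1$, we have $|(C-\lambda_{\max})p|\lesssim e^{-cu}$ and $s\lesssim e^{-c\,\mathsf d(u)}$. Since $|X|\asymp s$ and $du=s^{2L-1}dt$, these estimates prove (7). They also give

$$|p'|\lesssim e^{-cu}+e^{-c\,\mathsf d(u)}+\delta\qquad\text{on }[0,u_*].\tag{12}$$

By (6), (9) and (12), $N(u_1/2)\to N^\infty$. After $u_1/2$, the additive errors in $N'$ integrate to $o(1)$. It remains to find the limit of the orthogonal matrix defined by $H'=H(pp'^\top-p'p^\top)$ and $H(u_1/2)=I$.

Fix a corner $u_c$, and let $J=\{i:g_i(u_c)=\Lambda\}$. The functions $\hat z(v)=z(u_c+v)-z_\Lambda(u_c)$ are locally bounded and uniformly Lipschitz. By (10), every subsequential limit solves

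$$\hat z'=\Big(\sum_{i\in J}\xi_i^2e^{2(\lambda_iv-a_i\hat z)}\Big)^{1/2}\qquad\text{on }\mathbb R.$$

The right side decreases in $\hat z$, so the distance between two limits is nonincreasing in $v$. At the first corner both limits vanish at $-\infty$, so they coincide. At a later corner their distance is bounded by $2B$ and contracts at a uniform exponential rate on all of $\mathbb R$, so again they coincide.

Thus $(p,p')$ converges locally uniformly around each corner, to a limit determined by $\xi$. By (12), the contribution from outside large windows around the corners is uniformly small. Hence $H(u_*)$ has a limit $H(\xi)$. It is Borel in $\xi$, because it is also the limit obtained from the exact solutions of $w'=(C-\delta|w|A)w$ with $w(0)=\xi$. Since $Hp$ is constant, $H(\xi)e_1=\pm p^\infty$.

**Step 4: landing.** On the last edge, from time $\Lambda$ after the last corner, $s=\rho_1+o(1)$. There $|w_i|'\le-c|w_i|+K\varkappa/\delta$ for $i\ge2$. Three further intervals of length $O(\Lambda)$ give, in turn,

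$$p=\pm e_1+O(\varkappa),\qquad s=\rho_1+O(\varkappa),\qquad b=O(\varkappa/\delta).$$

The last estimate uses $N_1Ap=N_1(A-a_1)p=O(\varkappa)$. Choose $u_*$ large enough for $\varkappa=\delta^2$, and let $t_+$ be the corresponding time. The gauge $O_\ell=\operatorname{diag}(\pm1,I)$ fixes the sign of $p$, and multiplication by $\delta$ gives the stated form of $X(t_+)$. Finally, $d\tau=r^{2L-1}du$ and (9) give $\delta^{2L-1}t_+\to T$. ∎

### A.3 Proof of Theorem 4.2

Fix $1\le k\le d$, and split all matrices into blocks of sizes $k$ and $d-k$. Let $\Theta=\operatorname{diag}(\rho_1,\dots,\rho_k)$, and let $\kappa$ be the norm of $(W_{\ell,11}-\Theta,W_{\ell,12},W_{\ell,21})_\ell$. For a network $X$ of width $d-k$, the symbols $f(X)$, $E(X)$, $\mathcal E$ and $\mu$ refer to the last $d-k$ features. The next lemma shows that learned features barely disturb the remaining ones.

**Lemma A.5.** *For bounded weights and small $\kappa$, there are smooth functions $X=(W_{\ell,22})_\ell+O(\kappa^2)$ and $F=O(\kappa)$ such that, with $\nu=|f(X)|+\kappa|X|^{2L}$,*

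$$\dot X=f(X)+O\big(\kappa(|F|+|X|^{2L})\big),\qquad\dot\kappa\lesssim|F|+\kappa\nu,\qquad\dot F=\mathcal A(X)F+O\big(\kappa(|F|+\nu)\big).$$

*The operator $\mathcal A(X)$ is continuous in $X$ and is negative definite on $\mathcal E$.*

*Proof.* For $0\le\ell\le L+1$, define $g_\ell=I+O(\kappa)$, with identity diagonal blocks, as follows. Its first block column spans $W_\ell\cdots W_1(\mathbb R^k\oplus0)$. Its second block column spans the kernel of the first $k$ rows of $W_{>\ell}$. Then $\tilde W_\ell=g_\ell^{-1}W_\ell g_{\ell-1}$ is block diagonal, with lower block

$$X_\ell=W_{\ell,22}+W_{\ell,21}(g_{\ell-1})_{12}.$$

Let $\hat E=g_{L+1}^\top Eg_0^{-\top}$, and let $F$ be $\hat E$ with its $(2,2)$ block set to zero. The function $F$ vanishes when $\kappa=0$. Equation (2) reads

$$\dot W_\ell=g_\ell^{-\top}\big(\tilde W_{>\ell}^\top\hat E\,\tilde W_{<\ell}^\top\big)g_{\ell-1}^\top.\tag{13}$$

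To estimate $\hat E_{22}$, consider $\check E=g_{L+1}^{-1}Eg_0^{-\top}=\hat E+O(\kappa|\hat E|)$. Put $h=g_{L+1}^{-1}g_L$ and $\tilde C=g_0^{-1}Cg_0^{-\top}$, and let $B$ be the upper block of $\tilde W_L\cdots\tilde W_1$. The lower block row of $\check E$ is

$$h_{21}B\,(\tilde C_{11},\ \tilde C_{12})+(0,\ E(X))+O(\kappa|X|^L).$$

The block $\tilde C_{11}$ is uniformly invertible, and $\tilde C_{12}=O(\kappa)$. Eliminating $h_{21}B$ gives

$$\hat E_{22}=E(X)+O\big(\kappa(|F|+|X|^L)\big).$$

So the bracket in (13) has $(2,2)$ block $f_\ell(X)+O(\kappa(|F|+|X|^{2L}))$, and its other blocks are linear in $F$. In particular, $|\dot\theta|\lesssim|F|+\nu$. Both the outer factors in (13) and the difference $\dot X_\ell-\dot W_{\ell,22}$ contribute $O(\kappa|\dot\theta|)$. This proves the first two estimates.

The derivative of $F$ differs by $O(\kappa)$ from its value at $(\Theta\oplus X_\ell)_\ell$, where it annihilates the $(2,2)$ directions. This proves the third estimate and defines $\mathcal A(X)$.

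For $X\in\mathcal E$, a gauge transformation makes all layers of $(\Theta\oplus X_\ell)_\ell$ equal to $\operatorname{diag}(s_i)$, with $s_i\in\{0,\rho_i\}$. There $E=0$. By (5), $\mathcal A$ multiplies the entry $(i,j)$, where $\min(i,j)\le k$, by $-a_j(\Phi_{ij}-\rho_j\Psi_{ij})$. If $s_j=\rho_j$, this is negative by (5). If $s_j=0$, then $i\le k<j$, and it equals $-a_j\rho_i^{2L-1}(\rho_i-\rho_j)<0$. ∎

*Proof of Theorem 4.2.* **The exceptional set.** Define *regular* networks on the last $m$ features recursively. The empty network is regular. A network of width $m$ is regular if its $f^0$-orbit is bounded, or if Lemma A.4 applies, for some entry into the slice, with $\vartheta^+$ regular.

For fixed $\xi$, the map $N^\infty\mapsto\vartheta^+$ is a bijective linear isometry. Preimages of null sets under submersions are null. Lemmas A.1 and A.3, a countable cover and Fubini's theorem therefore show, by induction on $m$, that almost every network is regular.

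If $\vartheta$ is positive, then so is $\vartheta^+$. Indeed, $N_{L+1}+N_{L+1}^\top$ is a compression of $V+V^\top$, which is nondecreasing in a fixed gauge. The same induction shows that, for almost every positive network, all $d$ successive orbits blow up.

Fix a regular $\vartheta$, with this additional property if it is positive. Let $\vartheta^{(0)}=\vartheta$ and $\vartheta^{(k+1)}=(\vartheta^{(k)})^+$. Stop at the first index $k_*$ at which the network is empty or its orbit is bounded. For $k<k_*$, let $T_{k+1}-T_k>0$ be the blow-up time of $\vartheta^{(k)}$.

**The induction.** We claim that for each $k\le k_*$ there is a time $\bar t_k$ at which, in a suitable gauge,

$$\delta^{2L-1}\bar t_k\to T_k,\qquad\kappa=O(\delta^2),\qquad X=\delta(\vartheta^{(k)}+o(1)).$$

For $k=0$, take $\bar t_0=0$, $X=\theta$ and $\kappa=F=0$. Assume the claim for some $k<k_*$. Stop the flow if $\kappa$ reaches $\delta^{3/2}$ or some $|X_\ell|$ reaches $4\rho_1$. Put $\sigma=|X|+\delta$.

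Whenever $|F|\ge\sigma^{2L}$, we have $\sigma=o(1)$. Lemma A.5 then gives $\frac d{dt}|F|\le-c|F|$, together with $|\dot X|\lesssim|F|$ and $\dot\kappa\lesssim|F|$. So the inequality $|F|\le\sigma^{2L}$ is reached within time $O(\Lambda)$. During this time $X$ moves by $O(\delta^2)$ and $\kappa$ stays $O(\delta^2)$. The inequality then persists, because at equality $|\frac d{dt}\sigma^{2L}|=o(|F|)$.

From then on, $X$ satisfies the hypotheses of Lemma A.4 with $\varkappa=O(\delta^{3/2})$. Its imbalances are $O(\delta^2)$ because they differ by $O(\kappa^2)$ from blocks of the conserved $D_\ell$. After the stopping time, continue $X$ as an exact solution of $\dot X=f(X)$, which preserves these hypotheses.

Let $Q=\kappa+K_0|F|$, with $K_0$ large. Near $\mathcal E$, the damping of $F$ absorbs the term $|F|$ in $\dot\kappa$, so $\dot Q\lesssim Q\nu$. Away from $\mathcal E$, we have $\dot Q\lesssim Q$ and $\mu(X)\ge c$. In both cases,

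$$\dot Q\lesssim Q\big(\mu(X)+\delta^{3/2}|X|^{2L}\big).$$

By (7), $Q=O(\delta^2)$, so the flow is not stopped before the step ends. Lemma A.4 now applies with $\varkappa=O(\delta^2)$. The largest remaining coefficient is $\rho_{k+1}$, so it yields the claim for $k+1$.

If $k=k_*<d$, the same argument applies on every bounded interval of $\tau$. Continuous dependence replaces Lemma A.4 and gives $X=O(\delta)$ and $\int|X|^{2L}dt=O(\delta)$. If $k=d$, then $\nu=0$ and $Q$ is nonincreasing for all later times.

On compact subsets of $(T_k,T_{k+1})$ we have $X=O(\delta)$ and $\kappa=O(\delta^2)$, which proves part 1. If $k_*=d$, then $\|\bar We_k\|=\rho_k^L+O(\delta^2)$ for all $t\ge\bar t_k$. Together with part 1, this proves part 2. ∎

### A.4 Proof of Theorem 4.3

While the singular values are positive and distinct, balancedness gives smooth decompositions $W_\ell=U_\ell SU_{\ell-1}^\top$, with $S=\operatorname{diag}(s_1>\dots>s_d)$ and $U_\ell$ orthogonal. Put

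$$P=U_0=(p_1,\dots,p_d),\qquad R=U_{L+1}^\top U_L,\qquad\Omega_\ell=U_\ell^\top\dot U_\ell,\qquad M=CA^{-1}.$$

A hat denotes conjugation by $P$, as in $\hat A=P^\top AP$. The encoder has singular values $s_i^L$ and right singular vectors $p_i$. Define

$$G=U_{L+1}^\top EP=RS^L\hat C-S^{L+1}\hat A.\tag{14}$$

Equation (2) says that $U_\ell^\top\dot W_\ell U_{\ell-1}=S^{L+1-\ell}GS^{\ell-1}$. Differentiating the Gram matrices of the layers, and using (5), gives

$$\dot s_i=s_i^LG_{ii},\qquad(\Omega_\ell)_{ij}=\frac{s_i^{L+1-\ell}s_j^\ell G_{ij}+s_j^{L+1-\ell}s_i^\ell G_{ji}}{s_j^2-s_i^2}\quad(i\ne j),\tag{15}$$

$$\dot R=R\Omega_L-\Omega_{L+1}R,\qquad\dot G=\big[R(\Psi\circ G)\hat M-\Phi\circ G\big]\hat A-\Omega_{L+1}G+G\Omega_0.\tag{16}$$

Fix $c_0>0$ such that all ratios $\alpha_{i+1}/\alpha_i$ and $\rho_{i+1}/\rho_i$ are less than $1-2c_0$. Suppose $k$ features have been learned. Put $\varsigma=s_{k+1}^L$, with $\varsigma=0$ if $k=d$, and put $b=\varsigma+|G|$. For a small constant $c_1$, we work in the region

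$$\begin{gathered}
\alpha_d/2\le s_i\le2\rho_1,\qquad s_{i+1}\le(1-c_0)s_i,\qquad|R-I|\le c_1,\\
|s_i-\rho_i|\le c_1\quad(i\le k),\qquad b\le L^{-2}s_k^L.
\end{gathered}\tag{17}$$

The second line is omitted if $k=0$. Call an entry $(i,j)$ *fast* if $\min(i,j)\le k$. For $k\ge1$, set

$$\mathcal D^2=\sum_{(i,j)\ \rm fast}\max(s_i,s_j)^{2L}G_{ij}^2,\qquad\eta=b/s_k^L+(1-c_0)^L.$$

For $k=0$, set $\mathcal D=\eta=0$. Blocks again have sizes $k$ and $d-k$. We write $\hat A^\sharp=\hat A_{22}-\hat A_{21}\hat A_{11}^{-1}\hat A_{12}$ for the Schur complement.

**Lemma A.6.** *Let $k\ge1$. If $c_1$ is small and $L$ is large, the following hold in the region (17).*

1. *For $i\le k$, we have $s_i=\rho_i+O(\eta)$ and $p_i=\pm q_i+O(\eta)$. The $i$-th row and column of $R-I$ are $O(\eta)$.*
2. *$G_{22}=R_{22}S_{22}^L\hat C^\sharp-S_{22}^{L+1}\hat A^\sharp+O(|G_{21}|+\eta\varsigma)$.*
3. *There is a function $\mathcal V\asymp|G|^2$ with $\dot{\mathcal V}\le-c\mathcal D^2+KL^2\varsigma^4$.*

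*Proof.* **Parts 1 and 2.** Let $\beta_i=s_i^L$ for $i\le k$ and $\beta_i=b$ for $i>k$, and put $\beta=\operatorname{diag}(\beta_i)$. By (14),

$$s_i^L\hat M_{ij}=R_{ji}s_j^{L+1}+O(|G|).\tag{18}$$

This gives $|R_{ji}|\lesssim\beta_i/\beta_j$ for $j\le k$, and the same bound is trivial for $j>k$. So $\beta R\beta^{-1}$ is bounded. Its determinant is $\pm1$, so its inverse $\beta R^\top\beta^{-1}$ is bounded too. Hence

$$|R_{ij}|\lesssim\min(\beta_i/\beta_j,\ \beta_j/\beta_i),\tag{19}$$

which proves the claim about $R$.

Now use (18) for rows $i\le k$, and the boundedness of $\hat M$ for rows $i>k$. We obtain

$$\beta\varphi(\hat M)\beta^{-1}=\begin{pmatrix}\operatorname{diag}(\varphi(s_i))+O(\eta)&O(1)\\O(\eta)&O(1)\end{pmatrix},\tag{20}$$

first for $\varphi(x)=x$ and then for every fixed polynomial $\varphi$.

In particular, $\hat M_{ij}=s_i\mathbf 1_{i=j}+O(\eta)$ for $i\le k$ and $j\ge i$. Thus $p_1,\dots,p_k$ are the orthonormalized left eigenvectors, with eigenvalues $s_1,\dots,s_k$, of a matrix $M+O(\eta)$. The spectrum of $M$ is simple and $v_i^\top M=\rho_iv_i^\top$, so part 1 follows.

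In the basis $(q_i)$, we have $A=T^\top T$ and $C=T^\top\operatorname{diag}(\rho_i)T$ with $T$ upper triangular. In that basis, therefore, $C_{11}^{-1}C_{12}=A_{11}^{-1}A_{12}$. By part 1, the same identity holds for $\hat C,\hat A$ up to $O(\eta)$. Computing $G_{22}-G_{21}\hat C_{11}^{-1}\hat C_{12}$ from (14) gives part 2.

**Part 3.** For $i>k$, let $\varphi_i=1$. For $i\le k$, choose a polynomial with

$$\varphi_i(\rho_j)=1\ \ (j<i),\qquad\varphi_i(\rho_i)=\Gamma,\qquad\varphi_i(\rho_j)=\frac1{\rho_i-\rho_j}\ \ (j>i).$$

Let $G_i$ be the $i$-th row of $G$, and set

$$\mathcal V=\tfrac12\sum_i\omega^i\,G_i\hat A^{-1}\varphi_i(\hat M)G_i^\top.$$

The matrices $\hat A^{-1}\varphi_i(\hat M)$ are symmetric positive definite. We will choose $\Gamma$ large, then $\omega>0$ small, then $c_1$ small, and finally $L$ large.

Put $\beta_{ij}=\max(\beta_i,\beta_j)$ and $x_{ij}=\beta_{ij}G_{ij}$. The fast part of $x$ has norm $\mathcal D$, and the rest is $O(b^2)$. By (15), $|\Omega_\ell|\lesssim\mathcal D+b^2$. So all frame rotations together contribute $O(b^2(\mathcal D+b^2))$ to $\dot{\mathcal V}$. By (16), what remains is the quadratic form

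$$\sum_i\omega^i\big[R(\Psi\circ G)\hat M-\Phi\circ G\big]_i\,\varphi_i(\hat M)G_i^\top.$$

Both $\Psi_{hj}$ and $\Phi_{hj}$ are $O(\beta_{hj}^2)$ for $h\ne j$, and $O(L\beta_h^2)$ for $h=j$. By (20), the coefficient of $x_{hj}x_{il}$ in the $i$-th summand, apart from $\omega^i$, is

$$O\Big(L^{\mathbf 1_{h=j}}\,|R_{ih}|\,\min(1,\beta_l/\beta_j)\,\beta_{hj}/\beta_{il}\Big).\tag{21}$$

By (19), this is always $O(L)$. So terms containing an entry that is not fast contribute $O(Lb^2(\mathcal D+b^2))$.

For two fast entries in different rows $h\ne i$, the bound (21) is $O(L\eta)$ if $h=j$. If $h\ne j$, it is $O(1)$ for $h<i$ and $O(c_1)$ for $h>i$.

Within row $i$, the coefficient of $x_{ij}x_{il}$ is

$$B_{jl}=\frac{R_{ii}\Psi_{ij}(\hat M\varphi_i(\hat M))_{jl}-\Phi_{ij}\varphi_i(\hat M)_{jl}}{\beta_{ij}\beta_{il}}.$$

On fast entries, (5) and (20) give the following estimates.

- Let $j<i$ and $j\le k$. The off-diagonal entries of $B$ in row $j$ and column $j$ are $O(L\eta)$, and $B_{jj}\le-\frac12+O(c_1+\eta)$. This covers all fast entries when $i>k$.
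- Let $i\le k$. Since $\Psi_{ii}=Ls_i^{2L-1}$ and $\Phi_{ii}=(L+1)s_i^{2L}$, we have $B_{ii}=-\Gamma+O(L\eta)$ and $B_{il}=O(L\eta)$ for $l>i$.
- Let $i\le k$, $j>i$ and $l\ge i$. Summing the geometric series in (5) gives
$$B_{jl}=-\frac{s_i}{s_i^2-s_j^2}\big[(\rho_i-\hat M)\varphi_i(\hat M)\big]_{jl}+O(\eta).$$

The matrix $(\rho_i-M)\varphi_i(M)$ does not depend on $\Gamma$, and it acts as the identity on $\operatorname{span}(q_1,\dots,q_i)^\perp$. So the last bracket equals $\mathbf 1_{j=l}+O(\eta)$ for $l>i$. For $l=i$, it is bounded independently of $\Gamma$.

For large $\Gamma$, each row's form is therefore uniformly negative definite on its fast entries, up to errors $O(c_1+L\eta)$. The couplings with $h<i$ are absorbed for small $\omega$, because $\omega^i\le\sqrt\omega\,\omega^{(h+i)/2}$. All other fast terms are absorbed for small $c_1$ and large $L$, because $L\eta\to0$. Young's inequality now gives

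$$\dot{\mathcal V}\le-c\mathcal D^2+KL^2b^4.$$

Part 2 gives $b\lesssim\varsigma+|G_{\rm fast}|$, and $|G_{\rm fast}|\le\min(b,\mathcal D/s_k^L)$. Hence $b^4\lesssim\varsigma^4+\eta^2\mathcal D^2$, which proves part 3. ∎

We next describe the motion of the unlearned block. Let $k<d$ and $n=k+1$, and index that block by $n,\dots,d$. Let $A_k,C_k$ be the Schur complements of the leading $k\times k$ blocks of $A,C$ in the basis $(q_i)$. The triangular factorization above shows that their generalized eigenvalues are $\rho_n,\dots,\rho_d$, with top eigenvector $e_n$.

The *reduced system* has variables $s=s_n$, $(s_j)_{j>n}$ and $\mathsf P,\mathsf R\in O(d-k)$. Put $\mathsf p_j=\mathsf Pe_j$ and $p=\mathsf p_n$, and set

$$\mathsf G=\mathsf Re_np^\top C_k\mathsf P-s\,e_np^\top A_k\mathsf P.$$

Its equations, which do not involve $L$, are

$$s'=\mathsf G_{nn},\qquad s_j'=0,\qquad\mathsf P'=\mathsf P\Upsilon_0,\qquad\mathsf R'=\mathsf R\Upsilon_1-\Upsilon_2\mathsf R.\tag{22}$$

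The matrices $\Upsilon_0,\Upsilon_1,\Upsilon_2$ are antisymmetric and supported on row and column $n$. For $j>n$,

$$(\Upsilon_0)_{nj}=\frac{s\,\mathsf G_{nj}}{s_j^2-s^2},\qquad(\Upsilon_1)_{nj}=\frac{s_j\mathsf G_{jn}}{s_j^2-s^2},\qquad(\Upsilon_2)_{nj}=\frac{s\,\mathsf G_{jn}}{s_j^2-s^2}.$$

**Lemma A.7.** *The manifold $\mathcal M=\{s=\rho_n,\ p=\pm e_n,\ \mathsf Re_n=e_n\}$ satisfies $\mathsf G=0$ and is normally attracting near $\mathsf R=I$. Start (22) with $s_j=\alpha_j$ for $j\ge n$ and with $\mathsf R=I$. For almost every initial $\mathsf P$, the variable $s$ increases, $\mathsf R$ remains $I$, and the orbit converges to a point of $\mathcal M$. The map from the initial frame to the limit frame is a submersion into $\{\pm1\}\times O(d-n)$.*

*Proof.* The set $\mathsf R=I$ is invariant, since there $\mathsf G_{jn}=0$ for $j>n$. Put $H=C_k-sA_k$, $F=p^\top Hp$ and $d_j=s/(s^2-s_j^2)$. On this set,

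$$s'=F,\qquad p'=\sum_{j>n}d_j\mathsf p_j\mathsf p_j^\top Hp,\qquad F'=2\sum_{j>n}d_j(\mathsf p_j^\top Hp)^2-(p^\top A_kp)F.$$

Initially $F>0$, because $\alpha_n<\rho_d$. The last equation keeps $F$ positive. Hence $s$ increases and stays below $\rho_n$, so $F$ is integrable. Integrating the last equation shows that $\sum_j(\mathsf p_j^\top Hp)^2$ is integrable too. By uniform continuity, $Hp\to0$. So the orbit approaches a compact manifold of equilibria on which $s=\rho_l$ for some $l\ge n$.

At such an equilibrium, the normal linearization within $\{\mathsf R=I\}$ is triangular. One diagonal block is $-p^\top A_kp$. The other is a positive definite matrix times the restriction of $H$ to $p^\perp$. That restriction is nonsingular and has exactly $l-n$ positive eigenvalues, and the same is true of the product.

Fact (F3) now gives the null set and the submersion. Both statements pass to the section $s=\alpha_n$, which the flow crosses transversally.

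Finally, at $\mathsf R=I$ the remaining normal variables $\mathsf R_{jn}$ have the closed linearization $\mathsf R_{jn}'=-\frac{p^\top C_kp}{s+s_j}\mathsf R_{jn}$. So $\mathcal M$ is normally attracting there. ∎

*Proof of Theorem 4.3.* Let $\mathsf P^{(0)}$ be $P_0$ written in the basis $(q_i)$. Obtain $\mathsf P^{(k+1)}$ from the limit frame of $\mathsf P^{(k)}$ by deleting its first row and column. The limit maps are submersions, so for almost every $P_0$ Lemma A.7 applies at all $d$ stages. Let $\gamma_{k+1}>0$ be the initial value of $s'$ at stage $k$.

We prove by induction that stage $k$ begins in the following state:

- $s_i=\rho_i+o(1)$ for $i\le k$, and $s_j=\alpha_j+O(e^{-cL})$ for $j>k$;
- $R=I+o(1)$, and the lower block of $P$ in the basis $(q_i)$ is $\mathsf P^{(k)}+o(1)$;
- $|G|\le e^{-c\sqrt L}s_k^L$ if $k\ge1$.

This holds for $k=0$. The estimates below are made up to the first exit from (17). They keep all inequalities of (17) strict for large $L$, so no exit occurs.

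**Relaxation.** Let $1\le k<d$, and take $K_1$ large. If $\mathcal V\ge K_1\varsigma^2$, then Lemma A.6(2) gives $|G_{\rm fast}|^2\gtrsim\mathcal V$. Part 3 of that lemma then gives

$$\dot{\mathcal V}\le-c\mathcal D^2\le-c's_k^{2L}\mathcal V.$$

Meanwhile $|\frac d{dt}\log\varsigma|\lesssim L\varsigma|G|=o(s_k^{2L})$, and $s_k^L\sim\rho_k^L$. So the inequality $\mathcal V\le K_1\varsigma^2$ is reached within time $O(L\rho_k^{-2L})$, and it then persists.

During relaxation, Cauchy–Schwarz gives $\int\mathcal D\,dt\lesssim\sqrt L\,e^{-c\sqrt L}$. Also $\int\varsigma|G|\,dt=O(e^{-cL})$. By (15), the three properties above still hold when relaxation ends.

**Learning.** Now $|G|\lesssim\varsigma$ and $\eta=O(e^{-cL})$. For $k=0$ this holds from the start. Use the time $du=\varsigma^2dt$, starting at $u=0$. Lemma A.6(3) gives $(\mathcal V/\varsigma^2)'\le-c(\mathcal D/\varsigma^2)^2+KL^2$. Hence

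$$\int_0^{\sqrt L+1}(\mathcal D/\varsigma^2)^2\,du\lesssim L^{5/2}.\tag{23}$$

Let $\mathsf P$ and $\mathsf R$ be the orthogonal polar factors of the lower blocks of $P$, in the basis $(q_i)$, and of $R$. By Lemma A.6 and the gaps in (17),

$$G/\varsigma=0\oplus\mathsf G+O\big(e^{-cL}(1+\mathcal D/\varsigma^2)\big).\tag{24}$$

Fast entries of $\Omega_\ell$ enter the derivatives of those lower blocks only through off-diagonal blocks of $P$ and $R$, which are $O(\eta)$. So (15) and (16) imply (22), with an error of the same size as in (24). By (23), the integral of this error is $O(e^{-cL})$.

On every fixed interval of $u$, the solution therefore converges to the orbit of Lemma A.7. Near the limit point of that orbit, let $\mathsf n$ be the normal coordinate to $\mathcal M$, in an adapted norm. Then $|\mathsf n|'\le-c|\mathsf n|+K|\text{error}|$, and the tangential speed is $O(|\mathsf n|+|\text{error}|)$. So the convergence is uniform on $[0,\sqrt L+1]$, and $|\mathsf n|\lesssim e^{-cu}+e^{-cL}$.

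By (23), there is a time $u\in[\sqrt L,\sqrt L+1]$ with $\mathcal D/\varsigma^2\le L^2$. At that time, (24) gives $|G|\le e^{-c\sqrt L}s_n^L$. This is the initial state of stage $k+1$.

At stage $d$, Lemma A.6(3) makes $\mathcal V$ nonincreasing, and (17) holds forever.

**Critical times.** For small $u$,

$$s_n(u)=\alpha_n+(\gamma_n+o(1))u+O(u^2)+O(e^{-cL}).$$

For $u$ bounded away from $0$, the value $s_n(u)$ exceeds $\alpha_n$ by a fixed amount. Laplace's method gives

$$\int_0^us_n^{-2L}\,du'=(1+o(1))\frac{\alpha_n^{-(2L-1)}}{(2L-1)\gamma_n},$$

both for each fixed $u>0$ and at the end of the stage. The earlier stages and relaxations take exponentially less time.

So the stage ends at time $(1+o(1))t_n$, and $s_n=\alpha_n+o(1)$ for $t\le(1-\phi)t_n$. At all times after the stage ends, Lemma A.6(1) gives $s_n=\rho_n+O(L^{-2})$ and $p_n=\pm q_n+O(L^{-2})$. ∎

### A.5 Proof of Proposition 4.4

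For large $b$, let

$$V=\begin{pmatrix}4&b&\frac25b^2\\0&3&b\\0&0&2\end{pmatrix},\qquad S=(V^\top V)^{1/2},\qquad W_1=\dots=W_L=S.$$

Write $S^{-L}VS^L=Q\operatorname{diag}(4,3,2)Q^{-1}$, and set

$$A=QQ^\top\oplus1,\qquad C=Q\operatorname{diag}(4,3,2)Q^\top\oplus1.$$

The regression coefficients are $4,3,2,1$. Pad every layer with a zero row and column. The resulting network is balanced, has $E=0$, and has the required row space.

Perturbations of $W_1$ by $xe_4^\top$, with $x\in\mathbb R^3\oplus0$, form an invariant subspace of the linearization. On it,

$$\dot x=Jx,\qquad J=S^{L-1}V^\top(I-V)S^{L-1}.$$

Direct inversion gives $V^{-1}=-\frac{b^2}{120}e_1e_3^\top+O(b)$ and $(V-I)^{-1}=\frac{b^2}{30}e_1e_3^\top+O(b)$. Hence, as $b\to\infty$,

$$\operatorname{tr}J^{-1}=-\operatorname{tr}\big((V^{-1}V^{-\top})^{L-1}(V-I)^{-1}V^{-\top}\big)=\frac{(1+o(1))\,b^{4L}}{30\cdot120^{2L-1}}>0.$$

So for large $b$, the matrix $J$ has an eigenvalue with positive real part. ∎
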